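# The Exact Price of Dimension in Statistically Preconditioned Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study master/workers optimization in which the master holds $n$ of $N$ iid samples, computes without restriction, and receives one averaged gradient per round. For smooth convex losses on $\mathbb R^d$ with Lipschitz Hessians, we show that the optimal number of rounds for solving the regularized finite-sum problem with condition number $\kappa$ to relative accuracy $\delta$ is
$$\frac{1+o(1)}4\sqrt{\kappa\,(1-d^{-1/n})}\,\ln\frac1\delta .$$
This holds for ill-conditioned problems, high accuracy and large enough $N$, when $d$ is superpolynomial in $\kappa\ln(1/\delta)$ and subexponential in the number of rounds. In large polynomial dimension it holds up to a constant factor. The lower bound covers all randomized algorithms. The upper bound covers non-quadratic losses and does not use uniform similarity of Hessians. For Lipschitz losses and $N^{2/3}$ machines, we deduce that reaching the statistical accuracy takes $N^{1/12+o(1)}\sqrt{\ln d}$ rounds whenever $N\le d\le\exp(N^{1/6}/2)$.

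## I. Introduction

When a dataset is spread over many machines, communication is often the main cost of learning from it. Statistical preconditioning reduces this cost without asking more of the workers. They still return gradients, while the master uses its own data to choose better steps. We ask how much the master's data can be worth.

The underlying problem is
$$\min_{x\in\mathbb R^d}\boldsymbol F(x):=\mathbb E_\xi f(x,\xi),\tag{1}$$
where each $f(\cdot,\xi)$ is convex, 1-smooth and has an $L$-Lipschitz Hessian. Each of $m$ machines stores $n$ iid samples, and $N=mn$. Problem (1) is approximated by
$$\min_{x\in\mathbb R^d}F(x):=\bar f(x)+\frac\mu2\|x\|^2,\qquad \bar f(x):=\frac1N\sum_{i=1}^Nf(x,\xi^i).\tag{2}$$
Let $x_F^*$ solve (2), and put $\kappa=1/\mu$ and $\Delta F(x)=F(x)-F(x_F^*)$. A point has *relative accuracy* $\delta$ if $\Delta F(x)\le\delta\,\Delta F(0)$. We write $\Lambda=\ln(1/\delta)$. In the following overview we assume $\kappa\ge n$.

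*1) Statistical similarity.* Suppose that the master's Hessian is within $\beta$ of the global Hessian at every point. Following DANE [2] and DiSCO [3], Agafonov et al. [1] use this property in an accelerated cubic Newton method. It needs
$$O\big(\sqrt{\beta\kappa}\,\Lambda+(L\kappa\|x_F^*\|)^{1/3}\big)\tag{3}$$
rounds. For (1) they obtain about $N^{1/6}$ rounds with $N^{2/3}$ machines, with the dependence on $d$ suppressed. Sokolov et al. [4] lower the exponent $1/3$ to $2/7$, and gradient sliding [5] removes the second term. For iid data, however, uniform concentration gives only $\beta=\widetilde O(\sqrt{d/n})$. The leading term of these bounds is thus $\sqrt\kappa\,(d/n)^{1/4}\Lambda$, which is no better than accelerated gradient descent once $d\ge n$.

*2) Special losses.* For least squares, Hendrikx et al. [6] obtain a preconditioned condition number $O(\kappa\ln d/n)$. For non-quadratic linear models they obtain a dimension-free bound of order $\kappa/\sqrt n$. They also point out the obstacle for general losses: the iterates depend on the master's sample, so pointwise concentration does not apply to them.

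*3) Variance reduction.* Lee et al. [7] reach $\widetilde O(\sqrt{\kappa/n})$ rounds by moving the computation to a machine with fresh data at every stage. Jin et al. [8] show that one sample can be reused across proximal subproblems, if these are solved accurately and the solutions are randomly perturbed. This gives the same order with a single master and no Lipschitz Hessian, with polylogarithmic factors suppressed.

*4) Lower bounds.* The bound of Arjevani and Shamir [9], which (3) matches in $\beta$ and $\kappa$, concerns adversarial $\beta$-related functions and does not apply to iid data. Lee et al. [7] prove $\widetilde\Omega(\sqrt{\kappa/n}\,\Lambda)$ for a class of first-order methods. Both results restrict the algorithm, and neither bound grows with $d$.

### A. Our contribution

These works identify the power of $\kappa/n$. We determine the dependence on the dimension and the leading constant. Put
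$$a(d):=1-d^{-1/n},\qquad T_0:=\tfrac14\sqrt{\kappa\,a(d)}\;\Lambda .\tag{4}$$
The classical Chebyshev rate is $\frac14\sqrt\kappa\,\Lambda$. Formula (4) therefore says that the master's sample multiplies the smoothness constant by $a(d)$, which is about $\ln d/n$ when $\ln d\ll n$.

First, we prove a lower bound for every randomized master with unlimited computation (Theorem 1). It shows that the factor $\ln d$ in matrix concentration cannot be avoided by any algorithm.

Second, we give a matching method for general losses (Theorem 2). It replaces $\Lambda$ by $\Lambda+O(W)$, where $W=(\kappa(1+L))^{o(1)}$ does not depend on $d$. In the regime of Corollary 1, the optimal number of rounds is $(1+o(1))T_0$. Theorem 3 transfers both bounds to problem (1), up to a factor $N^{o(1)}$ that is independent of $d$.

The results have three limits. The master sees the average of the workers' gradients, which is all that the methods of [1], [4], [5], [6] use, and not the individual gradients. The hard losses have Hessians of high rank, so the lower bound does not cover linear models. The sharp constant is proved only at high accuracy.

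**Table I.** Leading term in the number of rounds for (2), with a single master.

| Result | Losses | Rounds |
|---|---|---|
| Similarity [1], [4], [5] | Lipschitz Hessian | $\widetilde O(\sqrt\kappa\,(d/n)^{1/4}\Lambda)$ |
| Preconditioning [6] | least squares | $O(\sqrt{\kappa\ln d/n}\,\Lambda)$ |
| Sample reuse [8] | smooth | $\sqrt{\kappa/n}\cdot\mathrm{polylog}$ |
| Upper bound, Corollary 1(ii) | Lipschitz Hessian | $(1+o(1))T_0$ |
| Lower bound, Corollary 1(ii) | quadratic | $(1-o(1))T_0$ |

## II. Assumptions and Communication Model

**Assumption 1.** For all $\xi$, $x$ and $y$,
$$\|\nabla f(0,\xi)\|\le1,\qquad 0\preceq\nabla^2f(x,\xi)\preceq I,\qquad\|\nabla^2f(x,\xi)-\nabla^2f(y,\xi)\|\le L\|x-y\|.$$

The two constants equal to 1 only fix the units of $x$ and $f$.

The master knows the loss $f$, the parameters $N,n,d,\mu,L$, and the samples $\xi^1,\dots,\xi^n$. In each round it chooses a point $x$ and receives $\bar f(x)$ and $\nabla\bar f(x)$. After $T$ rounds it outputs $\hat x$. Its choices are arbitrary measurable functions of what it has seen and of a random seed.

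The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_\eta$ depends only on $\eta$. Concavity of $1-e^{-x}$ gives, for $D\ge1$ and $y>0$,
$$\tfrac12\min\Big\{1,\frac{\ln D}n\Big\}\le a(D)\le\min\Big\{1,\frac{\ln D}n\Big\},\qquad \min\{1,y\}\,a(D)\le a(D^y)\le\max\{1,y\}\,a(D).\tag{5}$$

## III. Lower Bound for Finite-Sum Optimization

Suppose that each sample has curvature in a given direction with probability $p$. The master's data miss this direction with probability $(1-p)^n$, which equals $1/d$ at $p=a(d)$. We place a hard quadratic problem on the missed directions.

**Theorem 1.** *Let $m\ge2$, $T\ge2$ and $1\le\ell\le T$ be integers, and put $a=1-e^{-\ell/n}$ and $\nu=1-1/m$. Assume*
$$d\ge CT^3e^\ell,\qquad N\ge CT^4/a .$$
*For every $\mu>0$ and every algorithm with $T$ rounds, there is a distribution of quadratic losses satisfying Assumption 1 such that, with probability at least $1/2$,*
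$$\frac{\Delta F(\hat x)}{\Delta F(0)}\ge c\,\sigma^{-6}\exp\Big(-4\Big(1+\frac\ell T\Big)\sigma\Big),\qquad \sigma:=\sqrt{1+\frac{T^2+1}{\nu\kappa a}} .\tag{6}$$

Throughout this section $h=a/(T^2+1)$.

### A. A weighted extremal problem

Only a fraction $(1-p)^n$ of the directions with parameter $p$ is missed, so we need a weighted form of the Chebyshev bound. We use the classical Bernstein–Szegő polynomials [10].

**Lemma 1.** *There are intervals $I_0,\dots,I_T\subset[h,a]$ of length at least $h/65$, with midpoints $p_j$, and weights $w_j>0$ with $\sum_jw_j\le1$ and $\sum_jw_jp_j=h$, that have the following property. Let $y\ge0$ and $\sigma=\sqrt{1+y/h}$, and let $r$ be a real polynomial of degree at most $T$ with $r(-y)=1$. Then for some $j$,*
$$w_j(1-p_j)^n\,r(p)^2\ge c\,\sigma^{-4}e^{-4(1+\ell/T)\sigma}\quad\text{for all }p\in I_j .$$

*Proof.* Put $g(z)=(2-z)^\ell(1+T-Tz)^2$ and substitute
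$$p=h(1+T^2t),\qquad t=\tfrac14(2-z-z^{-1}).$$
Since $\ell+2\le2T$, the expression
$$Q(p)=\tfrac12\big(z^Tg(1/z)+z^{-T}g(z)\big)$$
is a real polynomial in $p$ of degree at most $T$.

For $z=e^{i\theta}$ with $\theta\in[0,\pi]$, we have $t=\sin^2(\theta/2)$, and $p$ runs over $[h,a]$. Moreover,
$$Q=|g|\cos\varphi,\qquad\varphi(\theta)=T\theta-\arg g(e^{i\theta}),$$
$$|g|^2=(1+8t)^\ell\big(1+4T(T+1)t\big)^2\ge e^{\ell t}(p/h)^2 .$$
Each linear factor of $g$ has real part at least 1 on the unit circle. Hence $\varphi(0)=0$, $\varphi(\pi)=T\pi$, and $|\varphi'|\le T+\ell+2T\le4T$.

Choose $\theta_0<\dots<\theta_T$ with $\varphi(\theta_j)=j\pi$. For each $j$, take a subinterval of $[0,\pi]$ of length $1/(4T)$ containing $\theta_j$, and let $I_j$ be its image in the variable $p$. The length of $I_j$ is at least $hT^2\sin^2\frac1{8T}\ge h/65$. On $I_j$ we have $|\varphi-j\pi|\le1$, so $(-1)^jQ\ge|g|/2$. In particular, the intervals are disjoint and increasing.

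On $I_j$, the quantities $\ell t$ and $\sqrt{p/h}\ge1$ each vary by at most $1/8$. Also $p/a\le t+T^{-2}$. Concavity of $\ln(1-p)$ gives $(1-p_j)^n\ge e^{-\ell p_j/a}$. Therefore
$$(1-p_j)^nQ(p)^2\ge c\,(p_j/h)^2\quad\text{for }p\in I_j.\tag{7}$$
Since $\theta_j\ge j\pi/(4T)$, we have $p_j/h\ge c(1+j^2)$, and so $Z:=\sum_jh/p_j\le C$. The weights $w_j=(h/p_j)^2/Z$ have the required sums.

The point $p=-y$ corresponds to $z=e^\tau$ with $\sinh(\tau/2)=\sigma/T$, so $T\tau\le2\sigma$. Comparing factor by factor gives $|g(e^\tau)|\le e^{(\ell+2)\tau}g(e^{-\tau})$. Thus
$$|Q(-y)|\le e^{T\tau}g(e^{-\tau})\le e^{(T+\ell)\tau}(1+T\tau)^2\le E:=9\sigma^2e^{2(1+\ell/T)\sigma}.$$

Suppose that every $I_j$ contains a point at which $|r|<|Q|/E$. Then $Q-Q(-y)r$ alternates in sign at these $T+1$ points and also vanishes at $-y$. It is a nonzero polynomial of degree at most $T$ with $T+1$ roots, which is impossible. So $|r|\ge|Q|/E$ on some $I_j$, and (7) gives the claim. ∎

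### B. The hard distribution

Let $D=\lceil32(T+1)e^\ell\rceil$. For each level $j=0,\dots,T$, take $D$ blocks of $8(T+1)$ coordinates, all blocks being disjoint. They fit in $\mathbb R^d$ by assumption. We write $v_b$ for the restriction of a vector $v$ to a block $b$.

Fix $u\in\mathbb R^d$ that vanishes outside the blocks and has $\|u_b\|^2=w_j/D$ on each block of level $j$. Then $\|u\|\le1$. Select each block of level $j$ independently with probability $p_j$, and let $P$ be the projection onto the selected blocks. For an orthogonal matrix $U$, set
$$\xi=(UPU^\top,\;UPu),\qquad f(x,\xi)=\tfrac12\|UPU^\top x-UPu\|^2 .\tag{8}$$
Assumption 1 holds with $L=0$. Let $P_1,\dots,P_N$ be the sampled projections and $A=\frac1N\sum_iP_i$. Let $V_0$ be the sum of the ranges of $P_1,\dots,P_n$.

We draw $U$ from the Haar measure. The next lemma is a simple form of the reduction of randomized algorithms to Krylov subspaces; see [11], [12].

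**Lemma 2.** *The run of the algorithm can be coupled with iid standard Gaussian vectors $\gamma_1,\dots,\gamma_{T+1}$, independent of $P_1,\dots,P_N$, so that $U^\top\hat x\in\mathcal K_T$, where*
$$\mathcal K_t=V_0+\operatorname{span}\{A^iu:1\le i\le t\}+\operatorname{span}\{A^i\gamma_s:i\ge0,\ 1\le s\le T+1\}.$$

*Proof.* Condition on all $P_i$ and on the seed. We generate $U$ gradually. At each moment its restriction to a subspace $V$ has been drawn, and the remainder is a uniformly random isometry from $V^\perp$ to $(UV)^\perp$. We start with $V=V_0$, which determines the master's samples.

Let $x$ be the query in round $t$, and let $x_\perp$ be its component orthogonal to $UV$. If $x_\perp\ne0$, then $U^\top x_\perp/\|x_\perp\|$ is conditionally uniform on the unit sphere of $V^\perp$. Generate it as the normalized projection of $\gamma_t$ onto $V^\perp$, and add it to $V$. Now $U^\top x\in V$ is determined, and so are $\bar f(x)$ and $v=A(U^\top x-u)$. Add $v$ to $V$, and draw $Uv=\nabla\bar f(x)$ from its conditional law.

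Each step reveals the image or preimage of a vector determined by the past. The remainder of $U$ therefore stays uniform. Since $AV_0\subset V_0$, induction gives $V\subset\mathcal K_t$ after round $t$. Finally, apply the first of the two steps to $\hat x$, using $\gamma_{T+1}$. ∎

### C. Proof of Theorem 1

Let $\alpha_b$ be the fraction of the workers' $N-n$ samples that select block $b$. Call a block $b$ of level $j$ *good* if:

1. none of the master's samples selects it;
2. $\alpha_b\in I_j$;
3. the squared distance from $u_b$ to $G_b:=\operatorname{span}\{(\gamma_s)_b:s\le T+1\}$ is at least $\|u_b\|^2/2$.

These events are independent of each other and across blocks. The first has probability $(1-p_j)^n\ge e^{-\ell}$. By Chebyshev's inequality and $N\ge CT^4/a$, the second fails with probability at most $130^2a/((N-n)h^2)\le1/4$. The squared projection of $u_b$ onto $G_b$ has mean $\|u_b\|^2/8$, so the third fails with probability at most $1/4$.

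The number of good blocks of level $j$ is thus binomial with mean at least $D(1-p_j)^n/2\ge16(T+1)$. By Chebyshev's inequality and a union bound, with probability at least $3/4$ every level $j$ has at least $D(1-p_j)^n/4$ good blocks. We work on this event.

On a good block, vectors of $V_0$ vanish and $A$ acts as the scalar $\nu\alpha_b$. By Lemma 2 there is one polynomial $\chi$ of degree at most $T-1$ such that
$$(U^\top\hat x)_b\in\alpha_b\,\chi(\alpha_b)\,u_b+G_b\quad\text{for all good }b.$$
For $y\ge0$, put $u^y_b=\frac{\alpha_b}{\alpha_b+y}u_b$, $r(p)=1-(p+y)\chi(p)$ and $\sigma=\sqrt{1+y/h}$. Then $u_b^y-(U^\top\hat x)_b\in r(\alpha_b)u^y_b+G_b$. Since $\alpha_b\ge h$, a good block of level $j$ satisfies
$$\|(U^\top\hat x)_b-u^y_b\|^2\ge\frac{w_j}{2D}\,\sigma^{-4}\,r(\alpha_b)^2 .$$
We have $r(-y)=1$. Summing over the level supplied by Lemma 1 yields
$$\sum_{b\text{ good}}\|(U^\top\hat x)_b-u^y_b\|^2\ge c\,\sigma^{-8}e^{-4(1+\ell/T)\sigma}.\tag{9}$$

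Take $y=\mu/\nu$. Then $\sigma$ is as in (6), and $u_b^y=(U^\top x_F^*)_b$. On good blocks, $A+\mu I$ is at least $\nu h+\mu=\nu h\sigma^2$. Hence
$$\Delta F(\hat x)\ge c\,h\,\sigma^{-6}e^{-4(1+\ell/T)\sigma}.$$
On the other hand, $\Delta F(0)\le F(0)$ and $\mathbb EF(0)=\frac12\sum_jw_jp_j=h/2$. So $\Delta F(0)\le2h$ with probability at least $3/4$. This proves (6) with probability at least $1/2$ for random $U$, and therefore for some fixed $U$. ∎

## IV. Achieving the Lower Bound without Uniform Similarity

Let $\kappa\ge16$. For a sufficiently large absolute constant $C_0$, define
$$\mathcal L=\ln(\kappa(1+L)),\qquad W=\exp\big(C_0\sqrt{\mathcal L\ln\mathcal L}\big).$$

**Theorem 2.** *Let Assumption 1 hold, and let $\eta\in(0,1]$ and $\delta\in(0,1)$. There is an algorithm that reaches relative accuracy $\delta$, with probability at least $1-3\kappa^{-4}$, in at most*
$$\tfrac14\sqrt{(1+\eta)\,\kappa\,a(\kappa^4d)+C_\eta}\;\big(\Lambda+C_\eta W\big)\tag{10}$$
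*rounds. If $L=0$, then $W$ can be replaced by $\ln\kappa$.*

We condition on the unordered collection of the $N$ losses. The master's samples are then drawn from it without replacement. As in [7], the master converts them into $n$ iid uniform *draws* from the collection. It generates iid labels in $\{1,\dots,N\}$ and assigns its next unused sample to each new label. All probabilities below refer to these draws. A point is called *fixed* if it is determined by the unordered collection.

For $\lambda\in[\mu,1]$, let
$$\Phi_{\lambda,y}(x)=\bar f(x)+\frac\lambda2\|x-y\|^2,\qquad\operatorname{prox}_\lambda(y)=\arg\min_x\Phi_{\lambda,y}(x).$$
The map $\operatorname{prox}_\lambda$ is nonexpansive, $\|\operatorname{prox}_\lambda(y)\|\le\|y\|+\kappa$, and $x_F^*=\operatorname{prox}_\mu(0)$.

### A. The local method

Near a fixed point, the master's Hessian yields a preconditioner with the constant of Theorem 1, provided that it is given a large weight.

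**Lemma 3.** *For each $\eta\in(0,1]$ there is $C_\eta\ge4$ with the following property. Let $p^\circ$ be fixed, $\lambda\in[\mu,1]$ and $\varepsilon\in(0,1)$. From any point $x$ the master can compute, without communication, a matrix $M\preceq C_\eta I$. With probability at least $1-\varepsilon$, for all $x,p$ within distance $\lambda/(C_\eta L)$ of $p^\circ$,*
$$q^{-1}M\preceq\nabla^2\bar f(p)+\lambda I\preceq M,\qquad q:=(1+\eta)\frac{a(2d/\varepsilon)}\lambda+C_\eta .\tag{11}$$

*Proof.* Put $\gamma=\ln(2d/\varepsilon)/n$ and $\bar a=1-e^{-\gamma}$. Let $\theta\ge2$ be large in terms of $\eta$, and put $\omega=1-e^{-\theta}$. If $\gamma>\sqrt\theta$, then $\bar a\ge1-e^{-\sqrt\theta}$ and $M=(1+\lambda)I$ works. So assume $\gamma\le\sqrt\theta$.

Let $H_1,\dots,H_n$ be the Hessians of the draws at $p^\circ$, with average $\hat H$ and expectation $H=\nabla^2\bar f(p^\circ)$. For a deterministic symmetric matrix $B$ and a bounded random symmetric matrix $X$, Tropp [13, Cor. 3.3] proves
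$$\mathbb E\operatorname{tr}e^{B+X}\le\operatorname{tr}e^{B+\log\mathbb Ee^X}.$$
For iid $X_i$, repeated use gives $\mathbb E\operatorname{tr}\exp(\sum_iX_i-n\log\mathbb Ee^{X_1})\le d$. By Markov's inequality, with probability at least $1-\varepsilon/2$,
$$\frac1n\sum_iX_i\preceq\log\mathbb Ee^{X_1}+\gamma I.$$
Apply this to $X_i=-\theta H_i$ and to $X_i=\theta^2H_i$. We have $e^{sH_i}\preceq I+(e^s-1)H_i$ for real $s$, and the logarithm is operator monotone. So with probability at least $1-\varepsilon$,
$$-\log(I-\omega H)\preceq\theta\hat H+\gamma I,\qquad\theta^2\hat H\preceq e^{\theta^2}H+\gamma I .$$
The tangent bound $-\ln(1-v)\ge\gamma+e^\gamma(v-\bar a)$ turns the first inequality into $\omega H\preceq\bar aI+\theta\hat H$. Hence $M_0=(\theta\hat H+(\bar a+\lambda)I)/\omega$ satisfies
$$H+\lambda I\preceq M_0\preceq\frac1\omega\Big(e^{\theta^2}+\frac{\bar a+\gamma/\theta}\lambda\Big)(H+\lambda I).$$
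Here $\gamma/\theta\le(1+\gamma)\bar a/\theta\le2\bar a/\sqrt\theta$.

Now evaluate $\hat H$ at $x$ and $H$ at $p$, both within $\lambda/(\theta^2L)$ of $p^\circ$. This changes $M_0$ and $H+\lambda I$ by factors in $[1-1/\theta,1+1/\theta]$ in the semidefinite order. Let $M$ be $M_0$ evaluated at $x$ and multiplied by $(\theta+1)/(\theta-1)$. For large $\theta$, (11) follows. ∎

We use $M$ in Polyak's heavy-ball method [14]. With $x_{-1}=x_0$ and $\rho=\frac{\sqrt q-1}{\sqrt q+1}$, it takes the steps
$$x_{t+1}=x_t-(1+\rho)^2M^{-1}\nabla\Phi_{\lambda,y}(x_t)+\rho^2(x_t-x_{t-1}).\tag{12}$$
Each step costs one round. We need its local convergence with an explicit radius. Write $\|v\|_M=\|M^{1/2}v\|$.

**Lemma 4.** *Suppose that (11) holds at $p=\operatorname{prox}_\lambda(y)$ and that $108L(\kappa q)^{3/2}\|x_0-p\|_M\le1$. Then for all $\eta\in(0,1]$ and $t\ge0$,*
$$\|x_t-p\|_M\le\frac{3\sqrt q}\eta\,e^{-(2-\eta)t/\sqrt q}\,\|x_0-p\|_M .$$

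*Proof.* Put $e_t=M^{1/2}(x_t-p)$. Linearizing the gradient at $p$ gives
$$e_{t+1}=2\rho Ye_t-\rho^2e_{t-1}+v_t,$$
where
$$2\rho Y=(1+\rho^2)I-(1+\rho)^2M^{-1/2}\nabla^2\Phi_{\lambda,y}(p)M^{-1/2}.$$
By (11), $\|Y\|\le1$. Since $M\succeq\mu I$, the remainder satisfies $\|v_t\|\le2L\kappa^{3/2}\|e_t\|^2$.

Let $\mathsf U_t$ be the Chebyshev polynomial of the second kind evaluated at $Y$, so that $\|\mathsf U_t\|\le t+1$. Then
$$e_t=\rho^t(\mathsf U_t-\rho\mathsf U_{t-1})e_0+\sum_{i<t}\rho^{t-1-i}\mathsf U_{t-1-i}v_i .$$
We show by induction that $\|e_t\|\le3(t+1)\rho^t\|e_0\|$. The first term is at most $2(t+1)\rho^t\|e_0\|$. Since $\rho\ge1/3$ and $1-\rho\ge q^{-1/2}$, the sum is at most
$$(t+1)\rho^{t-1}\cdot18L\kappa^{3/2}\|e_0\|^2\sum_{i\ge0}(i+1)^2\rho^i\le(t+1)\rho^t\cdot108L(\kappa q)^{3/2}\|e_0\|^2 .$$
This completes the induction. Finally, use $\rho\le e^{-2/\sqrt q}$ and $t+1\le(\sqrt q/\eta)e^{\eta t/\sqrt q}$. ∎

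### B. Reaching the local region

For large $\lambda$, SVRG brings us close to $\operatorname{prox}_\lambda(y)$.

**Lemma 5.** *Let $\lambda\in[\mu,1]$, and let $J$ be a positive integer with $201J/\lambda\le n$. In $J$ rounds the master can evaluate a map $S$ that is $(11\kappa)^J$-Lipschitz for every outcome of the draws. For every fixed $y$,*
$$\mathbb E\|S(y)-\operatorname{prox}_\lambda(y)\|^2\le2\kappa\,3^{-J}\|y-\operatorname{prox}_\lambda(y)\|^2 .$$

*Proof.* Write $\Phi=\Phi_{\lambda,y}$, and let $\phi_t$ be the next drawn loss plus $\frac\lambda2\|\cdot-y\|^2$. An epoch with anchor $z$ starts at $x_0=z$ and makes $b=\lceil200/\lambda\rceil$ steps
$$x_{t+1}=x_t-\tfrac1{40}\big(\nabla\phi_t(x_t)-\nabla\phi_t(z)+\nabla\Phi(z)\big).$$
The next anchor is the average of $x_0,\dots,x_{b-1}$. The first anchor is $y$, and $S(y)$ is the anchor after $J$ epochs.

For convex $H$-smooth components and step size $s$, the bound of [15, Thm. 1] says that an epoch multiplies the expected gap by at most
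$$\frac1{\lambda s(1-2Hs)b}+\frac{2Hs}{1-2Hs}.$$
It is stated for a random iterate and holds for the average by convexity. With $H=2$ and $s=1/40$, the factor is at most $1/3$. Smoothness and strong convexity of $\Phi$ give the claimed expectation bound.

Each step is nonexpansive in $x_t$ and $\frac1{40}$-Lipschitz in each of $z$ and $y$. An epoch therefore multiplies the larger of the perturbations of $z$ and $y$ by at most $1+b/20\le11\kappa$. ∎

To pass from large $\lambda$ to $\mu$ we use accelerated proximal steps [16]. As in [8], we rely on the fact that an accurate proximal step hardly depends on the sample used to compute it. We keep the actual run close to the exact run, whose points are fixed. Acceleration can amplify errors exponentially [17], so we use short accelerated loops and nest them. No noise or rounding is involved, and the required precision does not depend on $d$.

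The parameters are
$$\lambda_0=\max\Big\{2\mu,\frac{C_5(\ln d+\mathcal L)}n\Big\},\quad s=\Big\lceil\sqrt{\mathcal L/\ln\mathcal L}\Big\rceil,\quad k=(\lambda_0\kappa)^{1/(2s)},\quad\lambda_j=\lambda_0k^{-2j},$$
$$r=e^{-C_1\mathcal L},\quad K=\lceil C_2k\mathcal L\rceil,\quad\varepsilon=e^{-C_3\mathcal L},\quad J=\lceil C_4\mathcal L\rceil,\quad r_j=\frac r2(11\kappa)^{-J}4^{-jK}.$$
The absolute constants $C_1,\dots,C_5$ are chosen large, in this order. Note that $\lambda_s=\mu$.

> **Algorithm 1.** $\mathrm{Solve}_j(y,\zeta)$ approximates $\operatorname{prox}_{\lambda_j}(y)$ within $\zeta$.
>
> **Step 1.** If $j=0$, set $x=S(y)$, using $\lambda=\lambda_0$. Otherwise set $x_{-1}=x_0=y$ and, for $t=0,\dots,K-1$,
> $$w_t=x_t+\tfrac{k-1}{k+1}(x_t-x_{t-1}),\quad y_t=(1-k^{-2})w_t+k^{-2}y,\quad x_{t+1}=\mathrm{Solve}_{j-1}(y_t,r_j).$$
> Then set $x=x_K$.
>
> **Step 2.** Compute $M$ from $x$ by Lemma 3, with $\eta=1$ and $\lambda=\lambda_j$. Starting from $x$, make $\lceil\sqrt q\ln(1/\zeta)\rceil$ steps (12), and return the last point.

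All calls use the same $n$ draws.

**Lemma 6.** *Let $\lambda_0\le1$ and $0<\zeta\le1/2$. With probability at least $1-\kappa^{-4}$, the output of $\mathrm{Solve}_s(0,\zeta)$ is within $\zeta$ of $x_F^*$. The number of rounds is at most*
$$C\sqrt{\lambda_0\kappa}\,\Big(e^{C\sqrt{\mathcal L\ln\mathcal L}}+\ln\frac1\zeta\Big).$$

*Proof.* *The exact run.* Let $0$ be the only *reference point* of level $s$. Given a reference point $y^\circ$ of level $j\ge1$, run the loop of Step 1 with $\operatorname{prox}_{\lambda_{j-1}}$ in place of $\mathrm{Solve}_{j-1}$. Denote its iterates by $x_t^\circ,y_t^\circ$. The points $y_t^\circ$ are reference points of level $j-1$. All reference points are fixed. Their number is at most $2K^s=e^{O(\mathcal L)}$, because $k^s\le\sqrt\kappa$.

Put $p^\circ=\operatorname{prox}_{\lambda_j}(y^\circ)$. The exact loop is Nesterov's constant-momentum method applied to
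$$w\mapsto\min_x\Big\{\Phi_{\lambda_j,y^\circ}(x)+\frac{\lambda_{j-1}-\lambda_j}2\|x-w\|^2\Big\}.$$
This function has minimizer $p^\circ$, is $(\lambda_{j-1}-\lambda_j)$-smooth, and has condition number at most $k^2$. The standard rate [18, Sec. 2.2] gives
$$\|x_t^\circ-p^\circ\|^2\le2k^2e^{-t/k}\|y^\circ-p^\circ\|^2.\tag{13}$$
It follows that $\|y_t^\circ\|+\kappa\le11k(\|y^\circ\|+\kappa)$. Since $s\le\mathcal L$, every reference point satisfies
$$\|y^\circ-p^\circ\|\le2(11k)^s\kappa\le2e^{4\mathcal L}.$$
For large $C_2$, (13) now gives $\|x_K^\circ-p^\circ\|\le r/2$.

*The good event.* For every reference point of level $j$, we require the conclusion of Lemma 3 at $p^\circ$, with $\lambda=\lambda_j$. At level 0 we also require $\|S(y^\circ)-p^\circ\|\le r/2$. Each requirement fails with probability at most $\varepsilon$. For the second, this follows from Lemma 5 and Markov's inequality when $C_4$ is large; the condition $201J/\lambda_0\le n$ holds when $C_5$ is large. By the choice of $C_3$, all requirements hold with probability at least $1-4K^s\varepsilon\ge1-\kappa^{-4}$.

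*The actual run.* On the good event we prove the following by induction on $j$. If $y$ is any point within $r_j$ of a reference point $y^\circ$ of level $j$, then $\mathrm{Solve}_j(y,\zeta)$ is within $\zeta$ of $p=\operatorname{prox}_{\lambda_j}(y)$, for every $\zeta\le1/2$. The point $y$ may depend on the draws.

We first show that Step 1 gives $\|x-p^\circ\|\le r$. For $j=0$, this follows from the Lipschitz bound in Lemma 5. For $j\ge1$, we claim that $\|x_t-x_t^\circ\|\le4^tr_j$. If this holds up to some $t<K$, then
$$\|y_t-y_t^\circ\|\le3\cdot4^tr_j\le r_{j-1}.$$
The hypothesis for level $j-1$ and nonexpansiveness then give
$$\|x_{t+1}-x_{t+1}^\circ\|\le r_j+3\cdot4^tr_j\le4^{t+1}r_j.$$
Hence $\|x_K-p^\circ\|\le r_{j-1}+r/2\le r$.

We also have $\|p-p^\circ\|\le r$, $q\le C\kappa$ and $M\preceq CI$. For large $C_1$, Lemmas 3 and 4 therefore apply in Step 2. After $t$ steps, the distance to $p$ is at most $C\kappa re^{-t/\sqrt q}\le e^{-t/\sqrt q}$. This completes the induction.

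*Counting rounds.* For large $C_5$ we have $a(2d/\varepsilon)\le\lambda_0$, so $q\le Ck^{2j}$ at level $j$. Let $B_j$ be the cost of Step 1 at level $j$. Then $B_0=J$ and
$$B_j\le K\big(B_{j-1}+Ck^{j-1}\ln(1/r_s)\big),\qquad\ln(1/r_s)\le Ck\mathcal L^2 .$$
Thus $B_s\le k^{s+1}(C\mathcal L)^{s+2}$. The bound follows from $k^s=\sqrt{\lambda_0\kappa}$, $k\le e^{\mathcal L/(2s)}$ and the choice of $s$. ∎

### C. Proof of Theorem 2

Apply Lemma 3 with $p^\circ=x_F^*$, $\lambda=\mu$ and failure probability $2\kappa^{-4}$. This gives $q=(1+\eta)\kappa\,a(\kappa^4d)+C_\eta$. Choose $\zeta=e^{-C_\eta\mathcal L}$ so small that Lemmas 3 and 4 apply to every starting point within $\zeta$ of $x_F^*$.

The master first queries $\nabla F(0)$. If $\|\nabla F(0)\|\le\mu\zeta$, then $x_0=0$ is such a starting point. Otherwise it finds one by Lemma 6 when $\lambda_0\le1$, and by accelerated gradient descent on $F$ when $\lambda_0>1$. By (5), $\kappa\min\{1,\lambda_0\}\le C\mathcal Lq$. So this stage takes at most $C_\eta\sqrt q\,W$ rounds.

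If $x_0=0$, then $\|x_0-x_F^*\|^2\le2\kappa\Delta F(0)$. Otherwise,
$$\|x_0-x_F^*\|^2\le\zeta^2\le\kappa^2\|\nabla F(0)\|^2\le4\kappa^2\Delta F(0).$$
Now run (12) from $x_0$. Since $F$ is 2-smooth and $\mu I\preceq M\preceq C_\eta I$, Lemma 4 gives
$$\Delta F(x_t)\le C_\eta\kappa^4e^{-(4-2\eta)t/\sqrt q}\,\Delta F(0).$$
Thus $\sqrt q\,(\Lambda+C_\eta\ln\kappa)/(4-2\eta)$ steps suffice. Running the argument with a small constant multiple of $\eta$ yields (10). The total failure probability is at most $3\kappa^{-4}$.

If $L=0$, Lemmas 3 and 4 apply to every starting point, and the first stage is unnecessary. ∎

### D. The optimal number of rounds

Let $T^*$ be the smallest number of rounds in which some algorithm reaches relative accuracy $\delta$ with probability at least $3/4$ on every problem satisfying Assumption 1.

**Corollary 1.** *Assume*
$$\kappa\ge16,\quad\kappa\,a(d)\ge1,\quad\Lambda\ge C,\quad C(\kappa\Lambda)^4\le d\le e^{T_0},\quad N\ge C\kappa^2\Lambda^4 .$$

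*(i) We have $cT_0\le T^*\le CT_0(1+W/\Lambda)$.*

*(ii) Along any sequence of such parameters with*
$$\kappa\,a(d)\to\infty,\qquad W=o(\Lambda),\qquad\ln(\kappa\Lambda)=o(\ln d),\qquad\ln d=o(T_0),$$
*we have $T^*/T_0\to1$.*

*If $L=0$, then $W$ can be replaced by $\ln\kappa$ in both parts.*

*Proof.* Both upper bounds follow from (10) and (5). For the lower bounds, note that $n\le\kappa\ln d\le\kappa^{3/2}\Lambda$. Hence $m\ge C\Lambda^3$, so $\nu\ge1/2$, and $\nu\to1$ in (ii).

For (i), take $T=\lfloor T_0/100\rfloor$ and $\ell=\lfloor(\ln d)/100\rfloor$. Then $2\le\ell\le T$ and $a\ge a(d)/200$. The conditions of Theorem 1 hold, because $T\le\kappa\Lambda$ and $T^4/a\le\kappa^2\Lambda^4$. We get $\sigma^2\le1+\Lambda^2/200$. So the right side of (6) is at least $c\Lambda^{-6}e^{-0.6\Lambda}>\delta$, and $T^*>T$.

For (ii), fix $\eta\in(0,1)$. Take $T=\lfloor(1-\eta)T_0\rfloor$ and $\ell=\lfloor\ln(d/(CT^3))\rfloor$. Then $\ell/\ln d\to1$, $a/a(d)\to1$ and $\ell/T\to0$, and the conditions of Theorem 1 eventually hold. Moreover, $4\sigma=(1-\eta+o(1))\Lambda$. The right side of (6) is $\delta^{1-\eta+o(1)}>\delta$, so eventually $T^*>T$. ∎

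For example, part (ii) applies when $\kappa\to\infty$, $L=1$, $n\approx\sqrt\kappa$, $\ln d\approx\ln^2\kappa$, $\Lambda=\kappa^{0.01}$ and $N\ge\kappa^3$.

## V. Application to the Stochastic Optimization Problem

We now consider problem (1). Assume that every loss is 1-Lipschitz and satisfies Assumption 1 with $L=1$, and that $\boldsymbol F$ has a minimizer $x^*$ with $\|x^*\|\le1$. This is the setting of [1] with constants of order one. Smoothness is not an extra condition there, since an $L_0$-Lipschitz function with an $L$-Lipschitz Hessian is $\sqrt{2L_0L}$-smooth by Landau's inequality.

Let $T_{\rm stat}$ be the smallest number of rounds that guarantees
$$\mathbb E\boldsymbol F(\hat x)-\boldsymbol F(x^*)\le6/\sqrt N$$
on this class.

**Theorem 3.** *Let $N\ge C$ and $T_1=N^{1/4}\sqrt{a(d)}$. For every $d$,*
$$T_{\rm stat}\le\big(1+N^{1/4}\sqrt{a(N^2d)}\big)\,e^{C\sqrt{\ln N\ln\ln N}}.$$
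*If $N\le d\le e^{T_1}$, then*
$$cT_1\le T_{\rm stat}\le T_1\,e^{C\sqrt{\ln N\ln\ln N}}.$$

*Proof.* *Upper bounds.* Take $\mu=3/\sqrt N$. For convex 1-Lipschitz losses, the stability bound for regularized empirical minimization [19, Cor. 13.8] gives
$$\mathbb E\boldsymbol F(x_F^*)-\boldsymbol F(x^*)\le\frac\mu2\|x^*\|^2+\frac4{\mu N}\le\frac3{\sqrt N}.$$
Apply Theorem 2 with $\eta=1$ and $\delta=\kappa^{-6}$. Project the output onto the ball of radius $\kappa$, which contains $x_F^*$. Since $\Delta F(0)\le\kappa/2$,
$$\mathbb E\|\hat x-x_F^*\|\le\kappa^{-2}+2\kappa\cdot3\kappa^{-4}\le\kappa^{-1}=3/\sqrt N .$$
As $\boldsymbol F$ is 1-Lipschitz, the required accuracy is reached, and (10) gives the first bound. If $N\le d\le e^{T_1}$, then $T_1\ge1$ and $a(N^2d)\le3a(d)$, which gives the second.

*Lower bound.* We first make the losses (8) Lipschitz. Fix a smooth function $\psi_1:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,3]$ and 0 on $[4,\infty)$. Fix a smooth convex function $\psi_2$ that vanishes on $(-\infty,1]$, has $\psi_2''>0$ on $(1,5)$, and is affine on $[5,\infty)$. Define
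$$\tilde f(x,\xi)=c'\big(\psi_1(\|x\|)f(x,\xi)+C'\psi_2(\|x\|)\big).$$

The first three derivatives of $\psi_1(\|x\|)f(x,\xi)$ and of $\psi_2(\|x\|)$ have operator norms bounded by absolute constants. On the shell $3\le\|x\|\le4$, the Hessian of $\psi_2(\|x\|)$ is at least $cI$. Outside this shell, both terms have positive semidefinite Hessians. Thus $\tilde f$ is convex for large $C'$, and it satisfies all our derivative bounds for small $c'$. It is nonnegative and vanishes at $x^*=Uu$.

The average value and gradient of $\tilde f$ at $x$ can be computed from $\bar f(x)$ and $\nabla\bar f(x)$. Hence (9) applies to every algorithm for the new losses. Use it with $y=0$, so that $\sigma=1$ and $u_b^0=u_b$. Every $p_j$ is at least $h$, so the excess risk is at least $ch$ if (9) holds and $\|\hat x\|\le3$. If $\|\hat x\|>3$, it is at least $c'C'\psi_2(3)\ge ch$. Under the conditions of Theorem 1, some $U$ therefore gives
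$$\mathbb E\boldsymbol F(\hat x)-\boldsymbol F(x^*)\ge c\,a/T^2.\tag{14}$$

Take $T=\lfloor c_0T_1\rfloor$ and $\ell=\lfloor c_0\ln d\rfloor$ for a small absolute constant $c_0$. For large $N$ we have $2\le\ell\le T$ and $a\ge c_0a(d)/2$. The condition $\ln d\le T_1$ implies $n\le\sqrt N$, so $m\ge2$. Also
$$T^4/a\le2c_0^3N,\qquad T^3e^\ell\le c_0^3\,d^{3/4+c_0}.$$
Thus the conditions of Theorem 1 hold. The right side of (14) is at least $c/(2c_0\sqrt N)$, which exceeds $6/\sqrt N$ when $c_0$ is small. ∎

When $\ln d\le n$, the quantity $T_1$ is of order $(m/n)^{1/4}\sqrt{\ln d}$. For the choice $m=N^{2/3}$ made in [1], Theorem 3 gives
$$T_{\rm stat}=N^{1/12+o(1)}\sqrt{\ln d}\qquad\text{for }N\le d\le\exp(N^{1/6}/2).$$
In polynomial dimension $d\ge N$, the exponent $1/6$ of [1] can therefore be lowered to $1/12$ and no further. As the dimension grows, the optimal number of rounds grows like $\sqrt{\ln d}$, and it reaches $N^{1/6+o(1)}$ at the upper end of this range.
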